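# Correlation Bounds and Sequential Design across the Tiers of Win Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Trials analysed by the Win Ratio or Net Benefit often report the contribution of each tier of the hierarchical endpoint. We ask how strongly these contributions can be correlated. We assume that the two arms have the same distribution, and that censoring is common to the tiers and independent of the outcomes. For tiers compared without clinical margins, we obtain bounds that hold for every copula, censoring distribution and sample size. The first two contributions have absolute correlation at most $1/\sqrt5$. A weighted sum of upper contributions and a weighted sum of lower contributions have absolute correlation at most $1/2$. Both constants are sharp in large samples, the second as the number of tiers grows. We also find the sharp constants when a given fraction of patients has complete follow-up. All eigenvalues of the correlation matrix lie in $[1/3,9]$, whatever the number of tiers. With margins, in contrast, every correlation matrix can be approached. Finally, for multivariate totally positive outcomes, with or without margins, Brownian sheet boundaries are asymptotically valid for monitoring all depths of the hierarchy over successive cohorts of patients.

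*Key words:* Brownian Sheet; Hierarchical Composite Endpoint; Independent Increments; Net Benefit; Total Positivity; Win Ratio.

## 1. Introduction

A hierarchical composite endpoint compares two patients on the most important outcome first, and consults the next tier only if they tie (Finkelstein and Schoenfeld, 1999; Buyse, 2010; Pocock et al., 2012). The Net Benefit (NB) is therefore a sum of tier contributions. Its partial sums are the Net Benefits of shorter hierarchies, such as death alone or death followed by hospitalization. Each shorter hierarchy also has its own Win Ratio (WR).

Zhang and Wu (2024) established the canonical joint distribution of NB and WR across interim analyses, when a patient's data are not updated after inclusion. Related results are due to Nowak, Mütze and Konietschke (2022) and Bergemann and Hanson (2026). Mao and Kim (2026) allow continuing follow-up by estimating the covariance across analyses. These results concern one comparison rule at a time. Yet the data analysis of Zhang and Wu reports two rules: death alone, and the full composite.

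This suggests a second direction in which evidence accumulates. **Do win statistics have independent increments down the hierarchy, as they do across stages? If not, how far can they depart from it?** One might expect no restriction, since a hospitalization time can predict a death time perfectly.

The closest work treats the covariance between tiers as something to estimate. Ramchandani, Schoenfeld and Finkelstein (2016) and Luo et al. (2017) use it for weighted tests. McCoy et al. (2026) use tier-specific influence functions for a reweighted estimand. Giai et al. (2021) study how correlation between outcomes affects the overall NB. We know of no earlier distribution-free bound on the correlation between censored tier contributions.

We show that, under the null hypothesis, independent censoring creates only a limited correlation between tiers, whereas margins can create any correlation. Section 2 gives the setting, and Section 3 states the bounds. Section 4 combines the two directions, stages and tiers, and derives Type I error control. Section 5 concludes. Proofs are in the Appendix.

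## 2. Tier Contributions for Fixed Design

### 2.1 Basic Setting

A patient is described by $\mathcal D=(X,C)$. Here $X=(X_1,\dots,X_Q)$ lists the outcomes in priority order, larger values being better, and $C\in(0,\infty)$ is the censoring time.

**Assumption 1** (*Common Independent Censoring*). All time-to-event tiers share the censoring time $C$, and $C$ is independent of the whole vector $X$.

For a time-to-event tier, put $X_q(u)=X_q\wedge u$ and $\epsilon_q=0$. For an uncensored binary, ordinal or continuous tier, put $X_q(u)=X_q$ and allow a margin $\epsilon_q\ge0$. A tier has *no margin* if $\epsilon_q=0$. At horizon $u$, the verdict on tier $q$ and its contribution to the comparison are

$$
\chi_q^u=\operatorname{sign}\{X_q(u)-X_q'(u)\}\,\mathbf 1\{|X_q(u)-X'_q(u)|>\epsilon_q\},\qquad
\varphi_q^u=\chi_q^u\prod_{r<q}\mathbf 1\{\chi_r^u=0\}.
$$

A pair is compared over its shared follow-up, so $\varphi_q(\mathcal D,\mathcal D')=\varphi_q^{C\wedge C'}(X,X')$. Suppose event times are continuous and any terminal event is the first tier. Then $\sum_q\varphi_q$ agrees almost surely with the kernel $\varphi_w-\varphi_l$ of Zhang and Wu (2024).

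Patients are independent, and identically distributed within each arm. With $m$ treated and $n$ control patients, the contribution of tier $q$ is

$$
\Delta_q=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n\varphi_q(\mathcal D_i,\mathcal D_j').
$$

Assumption 1 is in force throughout. Except in Section 4.2, we also assume

$$
H_0:\quad (X,C)\text{ has the same distribution in both arms.}
$$

This is stronger than equality of the win and loss probabilities.

### 2.2 Covariance of the Contributions

Define the scores $g_q(\mathcal D)=\mathbf E\{\varphi_q(\mathcal D,\mathcal D')\mid\mathcal D\}$, which have mean zero, and let $\Gamma_{pq}=\mathbf E(g_pg_q)$.

**Lemma 1** (*Exact Covariance*).

$$
\mathbf{Cov}(\Delta_p,\Delta_q)=\frac{m+n-2}{mn}\,\Gamma_{pq}+\frac{\mathbf E\varphi_q^2}{mn}\,\mathbf 1\{p=q\}. \tag{2.1}
$$

*Remark 1.* The covariance matrix is a multiple of $\Gamma$ plus a nonnegative diagonal matrix. The bounds between tier contributions in Section 3 are stated for $\Gamma$, and therefore hold at every sample size. Sharpness refers to $\Gamma$, that is, to the large-sample limit.

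**Example 1** (*Fixed-Lag Progression*). Let $\omega$ be uniform on $(0,1)$ and let the event times be $X_q=\omega+Q-q$. Let $C$ take values in $\{1,\dots,Q\}$. At horizon $j$, every pair is decided on tier $Q+1-j$, with verdict $\operatorname{sign}(\omega-\omega')$. Hence, for independent copies $C,C',C''$,

$$
\Gamma_{pq}=\tfrac13\Pr(C\wedge C'=Q+1-p,\ C\wedge C''=Q+1-q). \tag{2.2}
$$

The correlation arises because one patient meets different opponents at different horizons.

## 3. Correlation Bounds across Tiers

Say that *follow-up is $z$-complete* if $\Pr(C=\operatorname{ess\,sup}C)\ge z$. Thus $z=0$ imposes no restriction, and $z=1$ means that $C$ is constant. Define

$$
\rho_*(z)=\max_{z\le r\le1}\sqrt{\frac{r(1-r)}{1+r(1-r)}},\qquad
\rho(z)=\sqrt{\frac{1-z^3}{4-z^3}} .
$$

### 3.1 Tiers without Margins

**Theorem 1** (*Sharp Bound for the First Two Tiers*). Suppose tiers 1 and 2 have no margin and follow-up is $z$-complete. Then

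$$
|\Gamma_{12}|\le\rho_*(z)\sqrt{\Gamma_{11}\Gamma_{22}}\le\frac1{\sqrt5}\sqrt{\Gamma_{11}\Gamma_{22}} .
$$

For every $z<1$, both correlations $\pm\rho_*(z)$ are attained with two continuous event times.

The next result allows any split of the hierarchy and any function of the upper-tier data.

**Theorem 2** (*Sharp Bound between Upper and Lower Tiers*). Suppose tiers $1,\dots,p$ have no margin and follow-up is $z$-complete. Let $f$ be a square-integrable function of $(C,X_1(C),\dots,X_p(C))$. Let $g=\sum_{q>p}w_qg_q$ with real weights. Then

$$
|\mathbf E(fg)|\le\rho(z)\sqrt{\mathbf Ef^2\,\mathbf Eg^2}\le\tfrac12\sqrt{\mathbf Ef^2\,\mathbf Eg^2}.
$$

For each $z$, no constant smaller than $\rho(z)$ works for all $Q$. This remains so with $p=1$, $f=g_1$, positive weights and only time-to-event tiers.

*Remark 2.* The lower tiers in Theorem 2 may have margins. With death as the first tier, the mortality and follow-up data explain at most one quarter of the variance of the nonfatal score. In particular, the log-rank statistic for death has asymptotic null correlation at most $1/2$ with the nonfatal part of the NB.

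For $z=1$ the correlation is zero. That case is the familiar orthogonality of between-class and within-class rank comparisons, as in two-part tests (Lachenbruch, 2001) and evidence factors (Rosenbaum, 2010). The new content is the case $z<1$. Table 1 shows that a small amount of incomplete follow-up already permits a noticeable correlation.

| $z$ | 0 | 0.5 | 0.8 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|---|
| First two tiers, $\rho_*(z)$ | 0.447 | 0.447 | 0.371 | 0.287 | 0.099 | 0 |
| Upper and lower tiers, $\rho(z)$ | 0.500 | 0.475 | 0.374 | 0.288 | 0.099 | 0 |

*Table 1. The sharp bounds of Theorems 1 and 2.*

Many moderate correlations could still accumulate in a long hierarchy. The following theorem rules this out.

**Theorem 3** (*Bounds Free of the Number of Tiers*). If no tier has a margin, then for all $w\in\mathbb R^Q$,

$$
\frac13\sum_q w_q^2\Gamma_{qq}\le w^\top\Gamma w\le9\sum_qw_q^2\Gamma_{qq}.
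$$

For the ordinary NB, where all $w_q=1$, the constant 9 may be replaced by 3. Neither 9 nor 3 can be reduced uniformly in $Q$. The best lower constant for general weights lies in $[1/3,\,9/19]$.

Thus the eigenvalues of the correlation matrix lie in $[1/3,9]$, once tiers of zero variance are omitted.

### 3.2 Tiers with Margins

**Proposition 1** (*Margins Permit Every Correlation Structure*). Let $M$ be any positive semidefinite $Q\times Q$ matrix. There is a family of uncensored $Q$-tier models with positive margins along which a positive multiple of $\Gamma$ converges to $M$.

*Remark 3.* Margins can even produce exact cancellation, through the cycles described by Tversky (1969). Let $X_1$ be uniform on $\{0,1,2\}$ with margin 1, and let $X_2=-X_1$ with no margin. Then 0 beats 1, 1 beats 2, and 2 beats 0, so $g_1+g_2=0$. The NB is a bilinear form in two independent centred empirical distributions, and its limit is not normal.

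Proposition 1 of Zhang and Wu (2024) therefore needs a nondegeneracy condition. Under $H_0$, Theorem 2 supplies one. If the first tier has no margin, then $\mathbf E(g_1+\dots+g_q)^2\ge\frac34\Gamma_{11}$ for every $q$.

## 4. Sequential Design across Stages and Tiers

Consider $K$ analyses with cumulative sample sizes $m_k,n_k$, and let $N=m_K+n_K$. As in Zhang and Wu (2024), a patient's data do not change after inclusion. Both $K$ and $Q$ are fixed as $N\to\infty$.

**Condition C1.** With $m_0=n_0=0$, each of $(m_k-m_{k-1})/N$ and $(n_k-n_{k-1})/N$ has a positive limit.

Let $S_{kq}$ be the NB of the first $q$ tiers at stage $k$. Let $\widetilde V_{kq}$ be its plug-in U-statistic variance estimate (Bebu and Lachin, 2016; Zhang and Wu, 2024). Put

$$
Z_{kq}=\frac{S_{kq}}{\sqrt{\widetilde V_{kq}}},\qquad G_q=\sum_{r\le q}g_r,\qquad v_q=\mathbf EG_q^2,\qquad t_k=\frac{1/m_K+1/n_K}{1/m_k+1/n_k}.
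$$

We also write $t_k$ for its limit.

### 4.1 Joint Asymptotic Distribution

A density $\ell$ with respect to a product measure is multivariate totally positive of order two (MTP$_2$) if $\ell(y\vee y')\ell(y\wedge y')\ge\ell(y)\ell(y')$ for all $y,y'$ (Karlin and Rinott, 1980).

**Condition C2.** At least one of the following holds.

- **(a)** $C$ is constant, and no tier except possibly the last has a margin.
- **(b)** $X_1,\dots,X_Q$ are independent.
- **(c)** Each $X_q$ is a nondecreasing function of $Y_q$, where $(Y_1,\dots,Y_Q)$ has an MTP$_2$ density.

Case (a) allows any copula. Cases (b) and (c) allow any margins and any censoring distribution. Case (c) includes Clayton copulas with positive parameter, the family simulated by Zhang and Wu, when all outcomes are oriented in the same direction.

Let $W$ be a Brownian sheet, the centred Gaussian field with covariance $(t\wedge t')(v\wedge v')$.

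**Theorem 4** (*Comparison with the Brownian Sheet*). Assume $H_0$, C1, C2 and $v_1>0$.

1. We have $v_1\le\dots\le v_Q$. At every sample size,
$$
\mathbf{Cov}(S_{kp},S_{lq})\ge\mathbf V(S_{k\vee l,\;p\wedge q}). \tag{4.1}
$$
2. The array $(Z_{kq})$ is asymptotically normal. For all constants $c_{kq}$,
$$
\lim\Pr\Big(\bigcup_{k,q}\{Z_{kq}\ge c_{kq}\}\Big)\le\Pr\Big(\bigcup_{k,q}\big\{W(t_k,v_q)\ge c_{kq}\sqrt{t_kv_q}\big\}\Big). \tag{4.2}
$$
The same holds for the standardized log Win Ratios.

Under C2(a) or C2(b), equality holds in (4.1) and (4.2).

*Remark 4.* Equality in (4.1) is the covariance form of independent increments in both directions. Under total positivity, the departure from it is always conservative for efficacy boundaries.

### 4.2 Type I Error Control

Let $H_q$ state that $(X_1,\dots,X_q,C)$ has the same distribution in both arms. For a constant $c>0$, consider the rule

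$$
\text{reject }H_q\text{ at stage }k\quad\text{if}\quad S_{kq}\ge c\,\sqrt{\max_r\widetilde V_{kr}\big/t_k}. \tag{4.3}
$$

No rejection is made if the maximum is not positive. The familywise error is the probability of rejecting any true $H_q$ at any stage.

**Corollary 1** (*Thresholds Free of $K$ and $Q$*). Assume C1, and that $v_1>0$ for the control-arm distribution. The first two statements hold whichever hypotheses are true.

1. If the control arm satisfies C2, then $c=\Phi^{-1}(1-\alpha/4)$ gives asymptotic familywise error at most $\alpha$.
2. If no tier has a margin, then $c=3\,\Phi^{-1}(1-\alpha/8)$ does so for every copula.
3. With margins and unrestricted dependence, the supremum of the asymptotic error over $Q$ and over null distributions is 1 for every $c$.

For $\alpha=0.05$, part 1 gives $c=2.24$ to two decimals. The constant in part 2 is too large for routine use. Its purpose is to show that without margins a threshold free of $Q$ exists.

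## 5. Concluding Remarks

Under identical distributions and common independent censoring, tiers without margins repeat only a bounded share of one another's variation. This holds even when one outcome determines all the others. Margins remove the bound. Total positivity, with or without margins, permits monitoring across stages and tiers with Brownian sheet boundaries.

The bounds are not claimed under fixed alternatives, under unequal censoring, or under the weaker null of equal win and loss probabilities. We have not determined the best lower constant in Theorem 3. Nor have we shown that $1/\sqrt5$ applies to pairs of tiers other than the first two; for those pairs Theorem 2 gives $1/2$. The choice of boundary shape for power remains to be studied.

# Appendix

## A. Proof of Lemma 1

By antisymmetry, each kernel has mean zero under $H_0$. Fix a treated–control pair. Exactly $m+n-2$ other pairs share one patient with it, and each gives covariance $\Gamma_{pq}$. Disjoint pairs give zero. The pair itself gives $\mathbf E(\varphi_p\varphi_q)$, which vanishes for $p\ne q$ because at most one tier decides a comparison. Averaging proves (2.1). $\square$

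The same count applies to a pair available at stage $k$ and the average at a stage $l\ge k$. Hence the covariance between stages $k$ and $l$ is (2.1) with $(m,n)=(m_l,n_l)$.

## B. Proof of Theorem 1

**Step 1: three patients.** For antisymmetric arrays $\phi,\psi$ on $\{1,2,3\}$ with entries in $[-1,1]$, define the symmetric bilinear form

$$
\kappa(\phi,\psi)=\frac16\sum_{i,j,k\text{ distinct}}\phi_{ij}\psi_{ik}.
$$

Regard $\varphi_q^u$ as the array obtained from three independent copies of $X$. By exchangeability and Assumption 1,

$$
\Gamma_{pq}=\mathbf E\,\kappa\big(\varphi_p^{C\wedge C'},\varphi_q^{C\wedge C''}\big), \tag{B.1}
$$

where $C,C',C''$ are independent of each other and of the three outcome vectors.

If $\phi$ is a strict ranking, expanding the six terms gives $\kappa(\phi,\psi)=\frac13\psi_{\rm best,worst}$. A ranking with ties is the average of its strict refinements. So for any ranking $\phi$, with or without ties,

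- $|\kappa(\phi,\psi)|\le1/3$;
- $\kappa(\phi,\psi)=1/3$ if $\phi\ne0$ and $\psi$ agrees with all nonzero entries of $\phi$.

**Step 2: pointwise bounds.** Fix the three outcome vectors. Without margins, $\chi_1^u$ and $\chi_2^u$ are rankings, and a nonzero entry never changes as $u$ increases. Put

$$
I_1=\{u:\chi_1^u\ne0\},\qquad I_2=\{u\notin I_1:\chi_2^u\ne0\}.
$$

Both $I_1$ and $I_1\cup I_2$ are upper rays, possibly empty. On $I_2$ we have $\varphi_2^u=\chi_2^u$, and outside $I_1\cup I_2$ we have $\varphi_2^u=0$. We claim

$$
\begin{aligned}
\kappa(\varphi_1^u,\varphi_1^v)&=\tfrac13\mathbf 1\{u,v\in I_1\},\\
|\kappa(\varphi_1^u,\varphi_2^v)|&\le\tfrac13\mathbf 1\{u\in I_1,\ v\in I_2\},\\
\kappa(\varphi_2^u,\varphi_2^v)&\ge\tfrac13\mathbf 1\{u,v\in I_2\}.
\end{aligned}\tag{B.2}
$$

In the third line we may take $u\le v$. Step 1 gives the first line, and gives the other two whenever $v\notin I_1$.

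Suppose then that $v\in I_1$ and $\varphi_2^v\ne0$. Exactly one pair, say $\{2,3\}$, is tied on tier 1 at horizon $v$. For any $\psi$,

$$
\kappa(\psi,\varphi_2^v)=\tfrac16(\chi_2^v)_{23}\,(\psi_{21}-\psi_{31}). \tag{B.3}
$$

Take $\psi=\varphi_1^u$. For $u\le v$, patients 2 and 3 are tied on tier 1, so $\psi_{21}=\psi_{31}$. For $u>v$, both entries keep their common nonzero value at $v$. Thus (B.3) vanishes, which proves the second line.

Now take $\psi=\varphi_2^u$ with $u\le v$. If $u\notin I_2$, then $\psi_{21}=\psi_{31}=0$. If $u\in I_2$, then $\psi=\chi_2^u$ is a ranking. A nonzero difference $\psi_{21}-\psi_{31}$ then has the sign of $(\chi_2^u)_{23}$, which equals $(\chi_2^v)_{23}$. So (B.3) is nonnegative, which proves the third line.

**Step 3: averaging over censoring.** Given the outcome vectors, let $a=\Pr(C\in I_1)$ and $b=\Pr(C\in I_2)$. The pair $(C\wedge C',C\wedge C'')$ lies in $I_1\times I_1$, $I_1\times I_2$ and $I_2\times I_2$ with respective probabilities

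$$
A_{11}=a^3,\qquad A_{12}=a^2b,\qquad A_{22}=b(a+b)^2+ab^2.
$$

If $ab>0$, put $r=a/(a+b)$. Since $I_1$ is an upper ray of positive probability, $r\ge a\ge z$. Therefore

$$
\frac{A_{12}^2}{A_{11}A_{22}}=\frac{r(1-r)}{1+r(1-r)}\le\rho_*(z)^2.
$$

If $ab=0$, then $A_{12}=0$. By (B.1), (B.2) and the Cauchy–Schwarz inequality,

$$
|\Gamma_{12}|\le\tfrac13\mathbf EA_{12}\le\tfrac13\rho_*(z)\sqrt{\mathbf EA_{11}\,\mathbf EA_{22}}\le\rho_*(z)\sqrt{\Gamma_{11}\Gamma_{22}}.
$$

**Step 4: sharpness.** In Example 1 take $Q=2$ and $\Pr(C=2)=r=\max(z,1/2)$. Formula (2.2) gives $\Gamma_{pq}=A_{pq}/3$ with $a=r$ and $b=1-r$, so the correlation is $\rho_*(z)$. Replacing $X_2=\omega$ by $1-\omega$ reverses its sign. $\square$

## C. Proofs of Theorems 2 and 3

### C.1 An Operator Representation

Let $u(x)=\inf\{c:\Pr(C\le c)>x\}$ for $x\in(0,1)$. We may write $C=u(\zeta)$, with $\zeta$ uniform and independent of $X$. Then $C\wedge C'=u(\zeta\wedge\zeta')$, and $u$ is constant on $[1-z,1)$.

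Let $\mathcal H$ be the $L^2$ space of the law of $X$, and put

$$
h_q(x)=\mathbf E\,\varphi_q^{u(x)}(\,\cdot\,,X')\in\mathcal H.
$$

For bounded measurable $b:(0,1)\to\mathcal H$, define

$$
B(x)=\int_0^xb,\qquad Tb(x)=(1-x)b(x)+B(x),\qquad D(b)=\int_0^1(1-x)^2\|b(x)\|^2dx.
$$

Integrating over $\zeta'$ shows that $g_q$ is the function $Th_q(\zeta)$ evaluated at $X$. Hence

$$
w^\top\Gamma w=\int_0^1\Big\|T\sum_qw_qh_q\Big\|^2dx. \tag{C.1}
$$

Similar Hardy-type operators appear in Efron and Johnstone (1990). The constant 4 in the next proof is that of Hardy's inequality.

**Lemma 2.**

1. $D(b)\le\int\|Tb\|^2\le9D(b)$.
2. If $\langle b(y),b(x)\rangle\le\|b(y)\|^2$ for all $y\le x$, then $\int\|Tb\|^2\le3D(b)$.
3. If $0<r<1$ and $b=0$ on $[1-r,1)$, then $r\|B(1)\|^2\le\rho(r)^2\int\|Tb\|^2$.

*Proof.* Integration by parts gives

$$
J:=\int_0^1\|B\|^2dx=2\int_0^1(1-x)\langle b,B\rangle\,dx.
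$$

Thus $\int\|Tb\|^2=D(b)+2J$. Cauchy–Schwarz gives $J\le2\sqrt{D(b)J}$, so $J\le4D(b)$. This proves part 1.

Under the hypothesis of part 2,

$$
J\le2\iint_{y<x}(1-x)\|b(y)\|^2\,dy\,dx=D(b).
$$

For part 3, note that $\{B/(1-x)\}'=Tb/(1-x)^2$ almost everywhere. Hence

$$
B(1)=r\int_0^{1-r}\frac{Tb(x)}{(1-x)^2}\,dx,
\qquad
\|B(1)\|^2\le\frac{1-r^3}{3r}\int_0^{1-r}\|Tb\|^2dx.
$$

On $[1-r,1)$ we have $Tb=B(1)$. Adding the two ranges gives

$$
\int_0^1\|Tb\|^2dx\ge r\|B(1)\|^2\Big(1+\frac3{1-r^3}\Big)=\frac{r\|B(1)\|^2}{\rho(r)^2}.\qquad\square
$$

### C.2 Proof of Theorem 2

Let $P_x$ be conditional expectation in $\mathcal H$ given $X_1(u(x)),\dots,X_p(u(x))$. These orthogonal projections increase with $x$. For $F$ in the range of $P_x$ and $q>p$, antisymmetry gives

$$
\langle F,h_q(x)\rangle=\tfrac12\mathbf E\big[\{F(X)-F(X')\}\,\varphi_q^{u(x)}(X,X')\big]=0. \tag{C.2}
$$

Indeed, a pair that reaches tier $q$ has identical truncated values on tiers $1,\dots,p$, because those tiers have no margin.

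Put $b=\sum_{q>p}w_qh_q$. By (C.2), $P_yb(x)=0$ whenever $y\le x$. It follows that

$$
P_xTb(x)=P_xB(x)=P_xB(1).
$$

Given $\zeta=x$, the function $f$ lies in the range of $P_x$. Therefore

$$
|\mathbf E(fg)|^2\le\mathbf Ef^2\int_0^1\lambda(x)\,dx,\qquad\lambda(x)=\|P_xB(1)\|^2. \tag{C.3}
$$

The function $\lambda$ is bounded, nondecreasing, and constant on $[1-z,1)$. If $z=1$, then $P_x$ does not depend on $x$ and $\lambda=0$. Assume now that $z<1$.

Choose $0<x_1<\dots<x_L<1$ with $x_L\le1-z$, and put $x_{L+1}=1$. Let $\Pi_1=P_{x_1}$ and $\Pi_j=P_{x_j}-P_{x_{j-1}}$ for $2\le j\le L$. These projections are mutually orthogonal, and $\Pi_jb$ vanishes on $[x_j,1)$. Since $\rho$ is decreasing, Lemma 2(3) gives

$$
(1-x_j)\|\Pi_jB(1)\|^2\le\rho(z)^2\int_0^1\|\Pi_jTb\|^2dx.
$$

Sum over $j$. Summation by parts on the left, and orthogonality on the right, give

$$
\sum_{j=1}^L(x_{j+1}-x_j)\lambda(x_j)\le\rho(z)^2\,\mathbf Eg^2.
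$$

Refine the grid, with $x_L=1-z$ if $z>0$ and $x_L\to1$ if $z=0$. The left side tends to $\int\lambda$. Together with (C.3), this proves the inequality.

For sharpness, let $0<z<1$. In Example 1 take $\Pr(C=Q)=z$, with the other values equally likely. Then

$$
g_1=z(2\omega-1)\mathbf 1\{\zeta\ge1-z\}.
$$

Also $b(x)=(2\omega-1)w(x)$. By choice of weights, $w$ is any step function on $Q-1$ equal cells of $(0,1-z)$, and it vanishes afterwards.

As $Q\to\infty$, let $w$ be positive on these cells and converge uniformly there to $1+2(1-x)^{-3}$. Then $Tw$ converges uniformly to $3(1-x)^{-2}$ on $(0,1-z)$, and to $\beta=(1-z^3)/z^2$ afterwards. The squared correlation of $g_1$ and $g$ tends to

$$
\frac{z\beta^2}{z\beta^2+3(z^{-3}-1)}=\rho(z)^2.
$$

Letting $z\downarrow0$ covers $z=0$. $\square$

### C.3 Proof of Theorem 3

By (C.2), the vectors $h_1(x),\dots,h_Q(x)$ are orthogonal for each $x$. With $d_q=D(h_q)$, formula (C.1) and Lemma 2(1) give

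$$
\sum_qw_q^2d_q\le w^\top\Gamma w\le9\sum_qw_q^2d_q. \tag{C.4}
$$

We next verify the hypothesis of Lemma 2(2) for a consecutive block $b=h_{p+1}+\dots+h_q$, where $p\ge0$. Let $\psi^u=\varphi_{p+1}^u+\dots+\varphi_q^u$ and fix $y\le x$. Let $E$ be the event that $X$ and $X'$ tie on the first $p$ tiers at horizon $u(y)$. Both $\psi^{u(y)}$ and $\psi^{u(x)}$ vanish outside $E$.

Within each tie class, $\psi^{u(y)}$ is a ranking and $b(y)$ is a nondecreasing function of the rank. So $\delta=b(y)(X)-b(y)(X')$ satisfies $\delta\,\psi^{u(y)}=|\delta|$ on $E$. Hence

$$
\langle b(y),b(x)\rangle=\tfrac12\mathbf E(\delta\,\psi^{u(x)})\le\tfrac12\mathbf E(|\delta|\mathbf 1_E)=\|b(y)\|^2.
$$

Applying Lemma 2 to a single tier gives $d_q\le\Gamma_{qq}\le3d_q$. With (C.4), this proves the constants $1/3$ and $9$. Applying it to the whole hierarchy gives

$$
\sum_{p,q}\Gamma_{pq}\le3\sum_qd_q\le3\sum_q\Gamma_{qq}.
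$$

For sharpness of 3, take $C$ uniform on $\{1,\dots,Q\}$ in Example 1. Then $\sum_{p,q}\Gamma_{pq}=1/3$, while

$$
\sum_q\Gamma_{qq}=\tfrac13\Pr(C\wedge C'=C\wedge C'')\longrightarrow\tfrac19.
$$

For the remaining claims, take $\Pr(C\ge j)=r^{j-1}$ for $j=1,\dots,Q$, where $0<r<1$. By (2.2), distinct tiers $p,q\ge2$ have correlation

$$
\theta_r\,r^{|p-q|/2},\qquad\theta_r=\frac{1-r^2}{1+r-r^2}.
$$

Set $w_1=0$ and $w_q=(\pm1)^q\Gamma_{qq}^{-1/2}$ for $q\ge2$. As $Q\to\infty$,

$$
\frac{w^\top\Gamma w}{\sum_qw_q^2\Gamma_{qq}}\longrightarrow1\pm\frac{2\theta_r\sqrt r}{1\mp\sqrt r}.
$$

With the upper signs this tends to 9 as $r\uparrow1$. With the lower signs and $r=1/4$ it equals $9/19$. $\square$

## D. Proof of Proposition 1

After rescaling $M$, write $M=AA^\top$ with $A$ square and $|a_{qj}|\le1$. Give every tier margin 2, and mix two kinds of patient.

- With probability $1-\delta$ the patient is *ordinary*. One uniformly chosen coordinate is uniform on $(-1,1)$, and all others are zero.
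- With probability $\delta/Q$ for each $j$, the patient is of *type $j$*, with $X_q=\operatorname{sign}(a_{qj})(1+|a_{qj}|)$ for all $q$.

Two ordinary patients always tie, so an ordinary patient has scores $O(\delta)$. A type $j$ patient ties with an ordinary patient on every tier except possibly the latter's chosen coordinate. If that coordinate is $q$, the expected verdict is $a_{qj}/2$. A type $j$ patient therefore has $g_q=a_{qj}/(2Q)+O(\delta)$. Thus

$$
\Gamma=\frac{\delta}{4Q^3}AA^\top+O(\delta^2),
$$

and we let $\delta\downarrow0$. $\square$

## E. Proofs of Theorem 4 and Corollary 1

We use three published inequalities.

- **FKG** (Fortuin, Kasteleyn and Ginibre, 1971). Suppose a probability $\mu$ on $\{-1,1\}^Q$ satisfies $\mu(\sigma\vee\sigma')\mu(\sigma\wedge\sigma')\ge\mu(\sigma)\mu(\sigma')$. Then any two nondecreasing functions have nonnegative covariance.
- **Slepian (1962).** Among centred normal vectors with unit variances, increasing the correlations entrywise cannot increase the probability that some coordinate exceeds its given threshold.
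- **Anderson (1955).** Adding a positive semidefinite matrix to the covariance of a centred normal vector cannot increase the probability of a symmetric convex set.

### E.1 Proof of Theorem 4, Part 1

We show that $\mathbf E(G_pg_q)\ge0$ for $q>p$, with equality in cases (a) and (b). It follows that $\mathbf E(G_pG_q)\ge v_p$ and $v_q\ge v_p$. Appendix A then gives (4.1).

Case (a) is Theorem 2 with $z=1$. For the other cases, write

$$
\mathbf E(G_pg_q)=\mathbf E\{G_p(\mathcal D)\,\varphi_q(\mathcal D,\mathcal D')\}.
$$

In case (b), exchanging $X_q$ and $X_q'$ preserves the joint law and $G_p(\mathcal D)$, but reverses $\varphi_q$. The expectation is zero.

In case (c), condition on $C$, $C'$, $Y\wedge Y'$ and $Y\vee Y'$. This two-copy device is known as folding in the study of correlation inequalities (see van den Berg and Gandolfi, 2013). For $\sigma\in\{-1,1\}^Q$, let $y^\sigma$ take the larger value in coordinate $r$ if $\sigma_r=1$, and the smaller value otherwise.

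Coordinate exchanges preserve the product reference measure. So $(Y,Y')$ is conditionally distributed as $(y^\sigma,y^{-\sigma})$, where $\sigma$ has law

$$
\mu(\sigma)\propto\ell(y^\sigma)\,\ell(y^{-\sigma}).
$$

Applying MTP$_2$ to each factor shows that $\mu$ satisfies the FKG condition. Also $\mu(\sigma)=\mu(-\sigma)$, so $\mathbf E_\mu\sigma_q=0$.

Whether a tier is tied does not depend on $\sigma$. Hence $\varphi_q=\sigma_q|\varphi_q|$, with $|\varphi_q|$ fixed by the conditioning. Moreover,

$$
\sum_{r\le p}\varphi_r^u=\operatorname{sign}\Big(\sum_{r\le p}2^{-r}\chi_r^u\Big)
$$

is nondecreasing in each outcome of the first patient, even with margins. Thus $G_p(\mathcal D)$ is nondecreasing in $\sigma$. FKG gives $\mathbf E_\mu(G_p\sigma_q)\ge0$. Multiplying by $|\varphi_q|$ and averaging completes the proof. $\square$

### E.2 Proof of Theorem 4, Part 2

The Hoeffding decomposition gives

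$$
S_{kq}=\frac1{m_k}\sum_{i\le m_k}G_q(\mathcal D_i)-\frac1{n_k}\sum_{j\le n_k}G_q(\mathcal D_j')+R_{kq},\qquad\mathbf ER_{kq}^2\le\frac1{m_kn_k}.
$$

Put $s_N^2=1/m_K+1/n_K$. Under $H_0$ and C1, the multivariate central limit theorem yields

$$
\big(t_kS_{kq}/s_N\big)_{k,q}\xrightarrow{d}(\Xi_{kq}),\qquad
\mathbf{Cov}(\Xi_{kp},\Xi_{lq})=(t_k\wedge t_l)\,\mathbf E(G_pG_q), \tag{E.1}
$$

where $\Xi$ is centred normal. The variance components are estimated by U-statistics with bounded kernels, so

$$
t_k\widetilde V_{kq}/s_N^2\xrightarrow{P}v_q. \tag{E.2}
$$

Neither (E.1) nor (E.2) uses C2.

By Section E.1, the limiting correlation of $Z_{kp}$ and $Z_{lq}$ is at least

$$
\frac{(t_k\wedge t_l)(v_p\wedge v_q)}{\sqrt{t_kt_lv_pv_q}},
$$

with equality in cases (a) and (b). This is the correlation of the standardized sheet, so Slepian's inequality gives (4.2).

For the WR of the first $q$ tiers, the win and loss proportions have a common limit $\tau_q$. It is positive because $v_q>0$. The log WR equals $S_{kq}/\tau_q+o_P(N^{-1/2})$, and its plug-in variance is $\widetilde V_{kq}\tau_q^{-2}\{1+o_P(1)\}$. The standardized log WR therefore differs from $Z_{kq}$ by $o_P(1)$. $\square$

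### E.3 Proof of Corollary 1

On any finite grid in $[0,1]^2$, and for $c>0$,

$$
\Pr(\max W\ge c)\le4\{1-\Phi(c)\}. \tag{E.3}
$$

This is the reflection bound for the sheet (Orey and Pruitt, 1973). To see it, stop at the first $t$ at which some $W(t,v)\ge c$, and select such a $v$. The increment $W(1,v)-W(t,v)$ is conditionally symmetric, so moving to $t=1$ costs a factor of at most 2. Reflection in the second coordinate costs another factor of 2.

The true hypotheses form an initial segment $H_1,\dots,H_j$, and we may assume $j\ge1$. The statistics of depth at most $j$ have the same joint law as in a trial where both arms follow the control distribution. In parts 1 and 2 we have $v_j>0$, by Theorem 4 and Remark 3 respectively. Since $\max_r\widetilde V_{kr}\ge\widetilde V_{kj}$, (E.1) and (E.2) bound the limit superior of the familywise error by

$$
\Pr\Big(\max_{k,\;q\le j}\Xi_{kq}\ge c\sqrt{v_j}\Big). \tag{E.4}
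$$

*Part 1.* By Slepian's inequality and Brownian scaling, (E.4) is at most $\Pr\{\max_{k,\,q\le j}W(t_k,v_q/v_j)\ge c\}$. Apply (E.3).

*Part 2.* By (C.4), $9\operatorname{diag}(d_q)-\Gamma$ is positive semidefinite. Also $e_q=\sum_{r\le q}d_r/v_j\le1$ for $q\le j$. Hence the covariance matrix of $\{3W(t_k,e_q)\}$ exceeds that of $\{\Xi_{kq}/\sqrt{v_j}\}$ by a positive semidefinite matrix. Anderson's inequality and (E.3) bound (E.4) by

$$
\Pr\{\max|3W(t_k,e_q)|\ge c\}\le8\{1-\Phi(c/3)\}.
$$

*Part 3.* In Proposition 1, choose $M$ so that the partial sums of a vector with covariance $M$ have identity covariance. As $\delta\downarrow0$, the asymptotic probability that rule (4.3) rejects at stage $K$ tends to $1-\Phi(c)^Q$. This tends to 1 as $Q\to\infty$. $\square$
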